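# Reciprocity limits on housekeeping and excess demons in overdamped Langevin systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The second law of information thermodynamics takes the same form for autonomous (housekeeping) demons and for conservatively driven (excess) demons. We show that the two obey different limits when the interaction is reciprocal, that is, derived from an energy. We consider bipartite overdamped Langevin systems at one temperature, with smooth forces on periodic domains of any dimension.

If the interaction energy varies by at most $\varepsilon k_{\rm B}T$, the efficiency of work transduction in a steady state is at most $\tanh^4(\varepsilon/4)$, however far from equilibrium. This value is optimal for every $\varepsilon>0$, whereas conservative cycles approach efficiency one. The bound follows from an instantaneous inequality for the local housekeeping entropy production rate.

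We also bound the information flow $J$ by the back-action on the measured subsystem X. Suppose that X has $n$ degrees of freedom, that its own force is curl-free, and that the total force on it is at most $f$. In units where the temperature and mobilities are one, steady states satisfy $(J+\dot\Sigma^{\rm X})^2\le nf^2\dot\Sigma$, where $\dot\Sigma^{\rm X}$ and $\dot\Sigma$ are the partial and total entropy production rates. The constant is optimal, and excess demons can violate the inequality by an arbitrarily large factor. Periodic states still satisfy $|J|\le181\sqrt n\,fg$, where $g$ bounds the total force, whatever the dimension of the demon. Excess demons attain this bound up to a universal factor when $f/g$ is sufficiently small, depending on $n$.

## I. Introduction

Small machines work by passing free energy from one component to another. Information thermodynamics describes this transfer through the information flow, which enters a second law for each subsystem [1–3]. These laws permit reversible operation, but they do not say what a machine needs in order to approach it.

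Maekawa *et al.* [4] and Ito *et al.* [5] split the information flow into excess and housekeeping parts. This distinguishes the excess demon, which relies on the time evolution of the distribution, from the housekeeping demon, which relies on nonconservative forces. The two satisfy second laws of the same form, and even the same bound in terms of the conditional Fisher information [5,6]. It therefore remained unclear whether one demon can achieve anything that the other cannot. A related question, the imitation of steady currents by periodic driving, was studied in Ref. [7].

We answer the question for reciprocal interactions. Sensors and demons are often modeled with nonreciprocal couplings, which allow measurement without back-action [8,9]. A coupling that comes from an interaction energy acts on both subsystems. We show that this fact leads to limits much stronger than the second law, and that these limits separate the two demons:

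| Constraint | Steady state (housekeeping) | Conservative cycle (excess) |
|---|---|---|
| Static interaction of range $\varepsilon$ | Supremum of the efficiency is $\tanh^4(\varepsilon/4)$ | Supremum is $1$ |
| Force on X at most $f$ | $J\le f\sqrt{n\dot\Sigma}$ | Violated by any factor |
| In addition, total force at most $g$ | $J\le181\sqrt n\,fg$ | Same bound, attained in order for small $f/g$ |

The last two rows assume that the own force of X is curl-free.

Several earlier results are close to ours. Kedem and Caplan [10] expressed the maximal efficiency through a degree of coupling, and Ref. [11] extended this relation beyond linear response. That degree of coupling is computed from transport coefficients. Likewise, the efficiency bound of Ref. [12] requires current fluctuations, and the bounds of Refs. [5,6] require the Fisher information. Our efficiency bound needs only the interaction energy, whose influence has been studied in specific models [13]. It can be viewed as a quantitative relative of the no-pumping theorem [14]. Our back-action bounds are related to thermodynamic bounds on static response [15] and to the classical measurement limits of Ref. [16]. To our knowledge, these works do not contain the inequalities above.

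Section II reviews the framework. Section III derives the bounds from the interaction energy (Secs. III A and III B) and from the back-action (Secs. III C–III E). Section IV constructs the machines that establish optimality and the separations. Section V discusses limitations. The appendices contain a dimension-free parabolic estimate and the averaging arguments.

## II. Review on stochastic thermodynamics

### A. Setup

Let $z=(x,y)$ be the state of subsystems X and Y, of dimensions $n$ and $d^{\rm Y}$. We set $k_{\rm B}T=1$. A linear change of coordinates in each subsystem turns a constant bipartite diffusion matrix into the identity, so that

$$\dot z=F_t(z)+\sqrt2\,\xi_t ,$$

with standard white noise $\xi_t$. Each subsystem lives on a flat torus of arbitrary size, and all forces are smooth. The density obeys

$$\partial_tp_t=-\nabla\cdot(p_t\nu_t),\qquad \nu=F-s,\qquad s=\nabla\ln p .$$

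Superscripts X and Y denote components, and $\mathbb E$ is the expectation under $p_t$.

The interaction is *reciprocal* if

$$F^{\rm X}=G^{\rm X}_t(x)-\nabla_xV_t(x,y),\qquad F^{\rm Y}=G^{\rm Y}_t(y)-\nabla_yV_t(x,y). \tag{1}$$

The own forces $G^{\rm X}$ and $G^{\rm Y}$ are arbitrary. They include internal potentials, fuels and loads. We assume Eq. (1) unless stated otherwise.

If $F$ is periodic in time, there is a unique periodic density, which is smooth and positive. Steady states are a special case. An overbar denotes the average over a period, and we write $\langle a\rangle=\overline{\mathbb E[a]}$ and $\|a\|_r=\langle|a|^r\rangle^{1/r}$. Matrices carry the Frobenius norm. Define

$$\mathcal A=\partial_t+F\cdot\nabla+\Delta=\partial_t+\nu\cdot\nabla+L,\qquad L=\Delta+s\cdot\nabla .$$

We use the standard Fredholm alternative: for smooth periodic $\psi$, the equation $\mathcal A\varphi=\psi$ has a smooth periodic solution if and only if $\langle\psi\rangle=0$. If $F$ and $\psi$ are time independent, so is $\varphi$. These facts hold for any smooth nondegenerate diffusion on a torus.

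### B. Information thermodynamics

The partial entropy production rate is $\dot\Sigma^{\rm X}=\mathbb E|\nu^{\rm X}|^2$, and $\dot\Sigma=\dot\Sigma^{\rm X}+\dot\Sigma^{\rm Y}$. With $i=\ln[p/(p^{\rm X}p^{\rm Y})]$, the information flow is $\dot I^{\rm X}=\mathbb E[\nu^{\rm X}\cdot\nabla_xi]$. The apparent entropy change rate is $\sigma^{\rm X}=\dot\Sigma^{\rm X}+\dot I^{\rm X}$, and Y acts as a demon when it is negative. The own force of X supplies the power $\dot W^{\rm X}=\mathbb E[G^{\rm X}\cdot\nu^{\rm X}]$. The definitions for Y are analogous.

In a periodic state, let

$$J=\overline{\dot I^{\rm Y}}=-\overline{\dot I^{\rm X}},\qquad K=\langle|s^{\rm X}|^2\rangle .$$

The joint and marginal entropies return to their initial values after a period. Integration by parts therefore gives

$$J=K-\langle F^{\rm X}\cdot s^{\rm X}\rangle=K+\langle\nabla_x\cdot F^{\rm X}\rangle, \tag{2}$$

$$\bar\sigma^{\rm X}=\langle F^{\rm X}\cdot\nu^{\rm X}\rangle=\langle|F^{\rm X}|^2+\nabla_x\cdot F^{\rm X}\rangle . \tag{3}$$

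It also gives $\langle\nu\cdot s\rangle=0$, and hence

$$\overline{\dot\Sigma}=\langle F\cdot\nu\rangle,\qquad \sqrt K\le\|s\|_2\le\|F\|_2 . \tag{4}$$

For every smooth periodic $\mathbb R^n$-valued field $v$, the Cauchy–Schwarz inequality yields

$$K\,\langle|v|^2\rangle\ge\langle\nabla_x\cdot v\rangle^2. \tag{5}$$

### C. Geometric decomposition

The geometric decomposition [5] splits $\nu$ into a gradient (the excess part) and a field whose current is divergence-free (the housekeeping part). The excess part is the velocity field of a conservative dynamics with the same $p_t$. Its potential $U^*_t$ is called the pseudo energy.

In a steady state the excess part vanishes, so a demon is a housekeeping demon. We call a periodic state with $F=-\nabla U_t$ and single-valued $U_t$ a *conservative cycle*. There the housekeeping part vanishes, so a demon is an excess demon.

Reference [5] also decomposes the dynamics of one subsystem. Choose $\phi^{\rm X}_t(x)$ so that

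$$u=\nu^{\rm X}+\nabla_x\phi^{\rm X}\quad\text{satisfies}\quad\nabla_x\cdot\big(p^{\rm X}\,\mathbb E[u|x]\big)=0 . \tag{6}$$

The local housekeeping entropy production rate is $\dot\Sigma^{\rm localhk;X}=\mathbb E|u|^2$. The remainder $\dot\Sigma^{\rm X}-\dot\Sigma^{\rm localhk;X}=\mathbb E|\nabla_x\phi^{\rm X}|^2$ is the squared $2$-Wasserstein speed of the marginal $p^{\rm X}_t$. In particular, $u=\nu^{\rm X}$ when this marginal is stationary.

## III. Main results

### A. Bound on the local housekeeping power

We define the local housekeeping power and the interaction range seen by X as

$$\dot W^{\rm localhk;X}=\mathbb E[G^{\rm X}\cdot u],\qquad \varepsilon^{\rm X}=\max_x\Big[\max_yV(x,y)-\min_yV(x,y)\Big].$$

The quantities for Y are defined by exchanging the subsystems. Both ranges are at most $\varepsilon=\max V-\min V$.

**Theorem 1.** *For a reciprocal interaction, at every instant and for every smooth positive density,*

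$$-\sinh^2\!\Big(\frac{\varepsilon^{\rm X}}4\Big)\,\dot\Sigma^{\rm localhk;X}\le\dot W^{\rm localhk;X}\le\cosh^2\!\Big(\frac{\varepsilon^{\rm X}}4\Big)\,\dot\Sigma^{\rm localhk;X}. \tag{7}$$

*The same holds for Y.*

*Proof.* By Eq. (1),

$$pe^{V}\nu^{\rm X}=pe^VG^{\rm X}-\nabla_x(pe^V).$$

Integrate over $y$. With $R(x)=\int dy\,pe^V$ and $r=e^V/\mathbb E[e^V|x]$, we obtain

$$\mathbb E[ru|x]=G^{\rm X}+\nabla_x(\phi^{\rm X}-\ln R).$$

Thus a tilted average of the velocity recovers the own force up to a gradient. By Eq. (6), gradients are orthogonal to $\mathbb E[u|x]$, so

$$\dot W^{\rm localhk;X}=\mathbb E\big[\,\mathbb E[ru|x]\cdot\mathbb E[u|x]\,\big]. \tag{8}$$

Fix $x$ and put $\lambda^2=\mathbb E[r^2|x]$. Since $\mathbb E[r|x]=1$, we have $\mathbb E[(\lambda\pm r)^2|x]=2\lambda(\lambda\pm1)$. Moreover,

$$4\lambda\,\mathbb E[ru|x]\cdot\mathbb E[u|x]=\big|\mathbb E[(\lambda+r)u|x]\big|^2-\big|\mathbb E[(\lambda-r)u|x]\big|^2 .$$

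Dropping either term and applying the Cauchy–Schwarz inequality to the other gives

$$-\frac{\lambda-1}2\,\mathbb E[|u|^2|x]\le\mathbb E[ru|x]\cdot\mathbb E[u|x]\le\frac{\lambda+1}2\,\mathbb E[|u|^2|x]. \tag{9}$$

At fixed $x$, the variable $r$ lies in an interval $[a,ae^{\varepsilon^{\rm X}}]$. Averaging $(r-a)(ae^{\varepsilon^{\rm X}}-r)\ge0$ and maximizing over $a$, we find

$$\lambda^2\le a(1+e^{\varepsilon^{\rm X}})-a^2e^{\varepsilon^{\rm X}}\le\cosh^2(\varepsilon^{\rm X}/2). \tag{10}$$

Equations (8)–(10) and the half-angle formulas give Eq. (7). ∎

Equations (9) and (10) are forms of the classical inequalities of Buzano and Kantorovich. Reciprocity enters through Eq. (8).

### B. Efficiency of autonomous machines

In a steady state, the free energy passed from Y to X per unit time is [3]

$$\mathcal T=\dot I^{\rm Y}+\dot E,\qquad \dot E=\mathbb E[\nu^{\rm Y}\cdot\nabla_yV].$$

Stationarity gives $\mathbb E[\nu\cdot\nabla(V+\ln p)]=0$, and therefore

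$$\dot\Sigma^{\rm X}=\dot W^{\rm X}+\mathcal T,\qquad\dot\Sigma^{\rm Y}=\dot W^{\rm Y}-\mathcal T. \tag{11}$$

The second laws of the subsystems read $-\dot W^{\rm X}\le\mathcal T\le\dot W^{\rm Y}$. When the output $-\dot W^{\rm X}$ is positive, the efficiency is $\eta=-\dot W^{\rm X}/\dot W^{\rm Y}$.

**Theorem 2.** *Every steady state with a reciprocal interaction satisfies*

$$-\dot W^{\rm X}\le\tanh^2\!\Big(\frac{\varepsilon^{\rm X}}4\Big)\,\mathcal T,\qquad \mathcal T\le\tanh^2\!\Big(\frac{\varepsilon^{\rm Y}}4\Big)\,\dot W^{\rm Y}. \tag{12}$$

*In particular,*

$$\eta\le\tanh^4(\varepsilon/4). \tag{13}$$

*For every $\varepsilon>0$, steady states with $n=d^{\rm Y}=1$ approach equality in Eq. (13). Conservative cycles with a static interaction of the same range approach efficiency one.*

*Proof.* In a steady state, Theorem 1 gives $-\dot W^{\rm X}\le\sinh^2(\varepsilon^{\rm X}/4)\dot\Sigma^{\rm X}$ and $\dot W^{\rm Y}\le\cosh^2(\varepsilon^{\rm Y}/4)\dot\Sigma^{\rm Y}$. Substituting Eq. (11) yields Eq. (12). The last two statements are proved in Secs. IV A and IV B. ∎

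Because Eq. (13) is optimal, neither constant in Eq. (7) can be improved. With an interaction range of $k_{\rm B}T$, the efficiency cannot exceed $0.36\%$. An efficiency of $90\%$ requires a range above $8.6\,k_{\rm B}T$. No choice of internal potentials, driving forces or number of degrees of freedom changes these limits.

For a demon that exchanges only information ($\dot E=0$), we have $\sigma^{\rm X}=\dot W^{\rm X}$ and $\sigma^{\rm Y}=\dot W^{\rm Y}$. The second law of information thermodynamics is then strengthened to

$$\sigma^{\rm X}\ge\tanh^2(\varepsilon^{\rm X}/4)\,\dot I^{\rm X},\qquad\sigma^{\rm Y}\ge\coth^2(\varepsilon^{\rm Y}/4)\,\dot I^{\rm Y},$$

where $\dot I^{\rm Y}=-\dot I^{\rm X}>0$.

The proof of Theorem 1 uses $y$ only as a random label, so it also covers flashing ratchets. Let $G^{\rm X}$ be static, let $V_t(x)$ be periodic, and take the time, uniform over a period, as the label. The period-averaged current is divergence-free, so Eq. (6) holds with $u=\nu^{\rm X}$. The input equals the output plus the dissipation. Hence a ratchet whose potential is modulated by at most $\varepsilon$ at each point has efficiency at most $\tanh^2(\varepsilon/4)$.

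### C. An identity for the back-action

We now constrain the force on X instead of the interaction energy. In the rest of Sec. III we assume that $G^{\rm X}$ is curl-free, which allows any potential and any constant load. Together with Eq. (1), this gives

$$\partial_{x_i}F=\nabla F^{\rm X}_i\qquad(i=1,\dots,n). \tag{14}$$

Let $f$ and $g$ be bounds on $|F^{\rm X}|$ and $|F|$ over space and time. If X is otherwise free, as Maxwell's gas is, $f$ bounds the back-action of the demon.

Because $\langle s^{\rm X}\rangle=0$, there is a periodic $\mathbb R^n$-valued function $\chi$ with

$$\mathcal A\chi=-s^{\rm X}. \tag{15}$$

Averaging $\mathcal A|\chi|^2=2\chi\cdot\mathcal A\chi+2|\nabla\chi|^2$ gives $\|\nabla\chi\|_2^2=\langle\chi\cdot s^{\rm X}\rangle=-\langle\nabla_x\cdot\chi\rangle$. In terms of the $n\times(n+d^{\rm Y})$ matrix $\Pi=(\mathsf I\ \ \mathsf O)$, this reads

$$\|2\nabla\chi+\Pi\|_2^2=n,\qquad\text{and so}\qquad\|\nabla\chi\|_2\le\sqrt n . \tag{16}$$

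Next, differentiate the $i$th component of Eq. (15) with respect to $x_i$:

$$\mathcal A\,\partial_{x_i}\chi_i+\partial_{x_i}F\cdot\nabla\chi_i=-\partial_{x_i}s^{\rm X}_i .$$

We average, sum over $i$, and use Eq. (14) to obtain

$$K=\sum_i\langle\nabla F_i^{\rm X}\cdot\nabla\chi_i\rangle=-\langle F^{\rm X}\cdot L\chi\rangle . \tag{17}$$

Reciprocity has allowed us to remove the derivative from the force. Since $-L\chi=s^{\rm X}+(\partial_t+\nu\cdot\nabla)\chi$, Eq. (2) becomes

$$J=\big\langle F^{\rm X}\cdot(\partial_t+\nu\cdot\nabla)\chi\big\rangle . \tag{18}$$

### D. Dissipation bound for housekeeping demons

**Theorem 3.** *Every steady state with a reciprocal interaction and curl-free $G^{\rm X}$ satisfies*

$$(J+\dot\Sigma^{\rm X})^2\le n\,\mathbb E\big[|F^{\rm X}|^2|\nu|^2\big]\le nf^2\dot\Sigma . \tag{19}$$

*For every $n$, there are housekeeping demons for which the ratio of the outer sides is arbitrarily close to one. In contrast, there are conservative cycles with $n=1$ and $\bar\sigma^{\rm X}<0$ for which $f\to0$, while $J$ stays bounded below by a positive constant and $\overline{\dot\Sigma}$ stays bounded above.*

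*Proof.* In a steady state $\partial_t\chi=0$. Equations (3) and (18) give

$$J+\dot\Sigma^{\rm X}=2J+\sigma^{\rm X}=\mathbb E\big[F^{\rm X}\cdot(2\nabla\chi+\Pi)\nu\big].$$

The Cauchy–Schwarz inequality and Eq. (16) prove Eq. (19). The two families of demons are constructed in Secs. IV C and IV D. ∎

An autonomous demon that maintains a given positive information flow must therefore dissipate at least in proportion to $f^{-2}$. Reciprocity is essential here. The nonreciprocal sensor $F^{\rm X}=0$, $F^{\rm Y}=\sin(x-y)$ has $p\propto e^{\cos(x-y)/2}$, so $J=K>0$ at $f=0$ with finite dissipation. Approaching this performance in a reciprocal steady state requires a diverging dissipation.

### E. Force bound for excess demons

The term $\partial_t\chi$ in Eq. (18) lets excess demons escape Theorem 3. They are still limited by the forces they use.

**Theorem 4.** *Every periodic state with a reciprocal interaction and curl-free $G^{\rm X}$ satisfies*

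$$K\le180\sqrt n\,fg,\qquad|J|\le181\sqrt n\,fg,\qquad-\bar\sigma^{\rm X}\le14\,n^{1/4}f^{3/2}g^{1/2}. \tag{20}$$

*Conversely, there is a universal $c>0$ with the following property. For every $n$, and all $f,g>0$ with $f/g$ sufficiently small depending on $n$, some conservative cycle with $d^{\rm Y}=n$, $|F^{\rm X}|\le f$ and $|F|\le g$ has*

$$J\ge c\sqrt n\,fg,\qquad-\bar\sigma^{\rm X}\ge c\,n^{1/4}f^{3/2}g^{1/2}. \tag{21}$$

The constants do not depend on the dimension of the demon, the period, the sizes of the tori, or any derivative of the force. The proof rests on the following estimate, which is established in Appendix A.

**Lemma.** *In any periodic state with $|F|\le g$, all smooth periodic $\mathbb R^n$-valued functions $\Phi$ and $\chi$ satisfy*

$$|\langle\Phi\cdot L\chi\rangle|\le90\,\|\Phi\|_4\,\big(g\|\nabla\chi\|_2+\|\mathcal A\chi\|_2\big). \tag{22}$$

*Proof of Theorem 4.* Apply the lemma to Eq. (17). By Eqs. (4), (15) and (16),

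$$K\le90f\,(g\sqrt n+\sqrt K)\le180\sqrt n\,fg .$$

Equations (2) and (3) give $|J|\le K+f\sqrt K\le K+fg$ and $-\bar\sigma^{\rm X}\le f\sqrt K$. This proves Eq. (20). Equation (21) is proved in Sec. IV E. ∎

The excess part of any periodic process, reciprocal or not, is itself a conservative cycle. Equation (20) therefore bounds the period averages of the quantities $\dot I^{\rm ex;X}$ and $\sigma^{\rm ex;X}$ of Ref. [5], with $f=\max|\nabla_xU^*|$ and $g=\max|\nabla U^*|$. It also bounds the averaged conditional Fisher information, because $\langle|\nabla_xi|^2\rangle\le K$.

## IV. Examples

### A. Two rotors with optimal efficiency

The following machine reduces to a four-state network similar to the demon of Ref. [17]. Each subsystem is a ring of four unit arcs, in the cyclic order well $-$, barrier $+$, well $+$, barrier $-$. Let $\varpi=1$ on wells and $\varpi=\beta$ on barriers. Set $V=-\alpha\varsigma\,\varepsilon/2$ when one variable is in barrier $\alpha$ and the other is in well $\varsigma$, and $V=0$ otherwise. The own forces are

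$$G^{\rm X}=\partial_x\ln\varpi(x)+\delta A^{\rm X}/2,\qquad G^{\rm Y}=\partial_y\ln\varpi(y)+\delta A^{\rm Y}/2 .$$

We first mollify $\ln\varpi$ and $V$, which keeps $|V|\le\varepsilon/2$.

Let $\pi\propto\varpi(x)\varpi(y)e^{-V}$ be the equilibrium density. As $\delta\to0$, the steady state is $p=\pi[1+\delta h+O(\delta^2)]$, where $h$ attains the minimum in

$$Q(A)=\min_h\int dz\,\pi\,|A/2-\nabla h|^2 .$$

The potential part of an own force does no work in a steady state. Hence

$$\dot W^{\rm X}=\tfrac12\delta A^{\rm X}\,\mathbb E[\nu^{\rm X}]=\tfrac12\delta^2A^{\rm X}\,\partial Q/\partial A^{\rm X}+O(\delta^3),$$

and likewise for Y.

When the mollification is removed, the weights converge almost everywhere and stay bounded above and below. The quadratic form $Q$ then converges: the limiting minimizer gives the upper bound, and weak lower semicontinuity gives the lower bound. We may thus compute with the piecewise constant weights. Changing $h$ by a Lipschitz function, we may also replace each constant force $A^{\rm X,Y}/2$ by $A^{\rm X,Y}$ on the barriers and zero on the wells.

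Now let $\beta\to0$. Up to normalization, $Q/\beta$ converges to

$$Q_0=\min_{h_{\pm\pm}}\sum_{\alpha,\varsigma=\pm}e^{\alpha\varsigma\varepsilon/2}\Big\{\big[A^{\rm X}-\alpha(h_{+\varsigma}-h_{-\varsigma})\big]^2+\big[A^{\rm Y}-\alpha(h_{\varsigma+}-h_{\varsigma-})\big]^2\Big\}.$$

For the upper bound, take $h$ constant on the four well–well squares and interpolate linearly in each variable. The barrier–barrier squares contribute only $O(\beta^2)$ to $Q$. For the lower bound, $Q=O(\beta)$ forces the minimizer to be within $O(\sqrt\beta)$ of a constant in $H^1$ on each well–well square. The same then holds for its boundary traces in $L^2$. The Cauchy–Schwarz inequality across each barrier gives the stated sum.

Write $h_{\varsigma\varsigma'}=h_0+h_1\varsigma+h_2\varsigma'+h_3\varsigma\varsigma'/2$ and $q=\tanh(\varepsilon/2)$. The minimum is at $h_1=h_2=0$ and $h_3=q(A^{\rm X}+A^{\rm Y})/2$, which gives

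$$Q_0=4\cosh(\varepsilon/2)\Big[(A^{\rm X})^2+(A^{\rm Y})^2-\tfrac12q^2(A^{\rm X}+A^{\rm Y})^2\Big].$$

Let $\rho=\tanh^2(\varepsilon/4)$, so that $q^2=4\rho/(1+\rho)^2$. At $(A^{\rm X},A^{\rm Y})=(\rho,1)$, which is the Kedem–Caplan optimum [10], the two powers are proportional to

$$\dot W^{\rm X}\propto-\rho^2\,\frac{1-\rho}{1+\rho},\qquad\dot W^{\rm Y}\propto\frac{1-\rho}{1+\rho},$$

with the same positive factor. Smooth machines therefore approach $\eta=\rho^2=\tanh^4(\varepsilon/4)$.

### B. A reversible conservative cycle

This example uses the adiabatic mechanism of reversible ratchets [18]. Take

$$U_t=-\tfrac{\varepsilon}{2}\cos x\cos y+h^{\rm X}_t\cos x+h^{\rm Y}_t\cos y,$$

and let $\mathcal F(h^{\rm X},h^{\rm Y})$ be its equilibrium free energy. The work of $G^{\rm Y}$ per cycle is $\oint\mathbb E[\cos y]\,dh^{\rm Y}$. In the quasistatic limit it tends to $\oint\partial_{h^{\rm Y}}\mathcal F\,dh^{\rm Y}$, and the sum of the two works tends to $\oint d\mathcal F=0$.

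At the origin, $\partial_{h^{\rm X}}\partial_{h^{\rm Y}}\mathcal F=-{\rm Cov}(\cos x,\cos y)<0$. By Green's theorem, a small loop of suitable orientation has a positive input. The efficiency tends to one for every $\varepsilon>0$, which completes the proof of Theorem 2.

### C. A run-and-tumble housekeeping demon

The remaining examples use two tools from Appendix B. The first is averaging over a fast variable. The second is that a fine corrugation of the potential slows a coordinate $y_j$ by a chosen factor $D_j\le1$, which may depend on time or on another coordinate.

Let each $x_j$ have period $2\pi$. The demon consists of registers $y_1,\dots,y_n$ and one coordinate on a ring of length $2\pi\delta^2$, with angle $\vartheta$. Divide this ring into $n$ equal arcs. Let $\omega_j(\vartheta)$ be a smoothed square wave of zero mean, supported on arc $j$, with $|\omega_j|\le1$. Let $D_j(\vartheta)$ equal one on arc $j$ and be small outside a slightly larger arc. We use translates of the same shapes for all $j$. The angular means $\alpha$ of $\omega_j^2$ and $\gamma^2$ of $D_j$ can both be made arbitrarily close to $1/n$.

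Give $y_j$ the period $2\pi\gamma$, and put $r_j=x_j-y_j/\gamma$. We drive $y_j$ by the nonconservative force $\omega_j(\vartheta)/\delta$ and choose

$$V=-\delta\sum_j\big[\kappa\,\omega_j(\vartheta)\sin r_j+\cos r_j\big].$$

We may take $f=\delta(\kappa+\sqrt n)$. Only the drive contributes to $\langle F\cdot\nu\rangle$, and its norm is at most $1/\delta$. Equation (4) thus gives $\dot\Sigma\le\delta^{-2}$.

In the limit of fine corrugation, the generator is

$$\delta^{-4}\partial_\vartheta^2+\sum_j\Big[\delta^{-3}\kappa\,\omega_j'\sin r_j\,\partial_\vartheta+\delta^{-1}\omega_j\partial_{y_j}+D_j\partial_{y_j}^2\Big]+\Delta_x+O(\delta),$$

where the last term is a drift in $(x,y)$. Apply it to $\varphi+\delta^3\sum_j\Theta_j(\vartheta)\partial_{y_j}\varphi+\delta^4\varphi_2$, with $\varphi=\varphi(x,y)$ and $\Theta_j''=-\omega_j$. The terms of order $\delta^{-1}$ cancel, and $\varphi_2$ can be chosen to replace the terms of order one by their angular mean. The mean of $\omega_l'\Theta_j'$ is $\alpha$ for $l=j$ and zero otherwise. The limiting generator is therefore

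$$\Delta_x+\sum_j\big(\gamma^2\partial_{y_j}^2+\kappa\alpha\sin r_j\,\partial_{y_j}\big).$$

Its steady density is proportional to $\exp(b\sum_j\cos r_j)$, where $b=\kappa\alpha/(2\gamma)$. Under this density, $C_b=\langle\cos r_j\rangle=b\langle\sin^2r_j\rangle$ is positive and tends to one as $b\to\infty$.

The test function $\delta^4\Theta_j\sin r_j$ shows that $\langle\omega_j\sin r_j\rangle\to0$. Equations (2), (3) and (5), with $v_j=\sin r_j$, now give

$$J\ge nbC_b-o(1),\qquad\sigma^{\rm X}=-\delta\,[nC_b+o(1)]<0 .$$

Consequently,

$$\frac{J+\dot\Sigma^{\rm X}}{f\sqrt{n\dot\Sigma}}=\frac{2J+\sigma^{\rm X}}{f\sqrt{n\dot\Sigma}}\ge\frac{\sqrt n\,\alpha}{\gamma}\,\frac{\kappa C_b}{\kappa+\sqrt n}-o(1).$$

We refine the corrugation first, then let $\delta\to0$, then $\kappa\to\infty$, and finally $\alpha,\gamma^2\to1/n$. The ratio tends to one.

### D. An excess demon with many registers

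Fix a smooth function $\zeta\ge0$, supported in $(0,1)$, with $\int\zeta^2=1$. Let $n=1$, and let the time period be one. The demon has $N$ small rings with angles $\theta_j$. Put $\delta=N^{-1/2}$ and $\zeta_j(t)=\zeta(Nt-j)$, extended periodically. A time-dependent corrugation gives ring $j$ the angular mobility $\gamma_j=1+N\zeta_j$. The interaction is

$$V=-\delta\cos x\sum_jb_j(t)\cos\theta_j,\qquad b_j=\zeta_j+\lambda/N,$$

where $x$ has period $2\pi$ and $\lambda$ is a constant chosen below. Thus $f=O(\delta)$. We compute in the limit of fine corrugation and then let $N\to\infty$.

The expectation of a nonconstant Fourier mode $e^{{\rm i}(m_0x+\sum m_j\theta_j)}$ relaxes at the rate $\Gamma=m_0^2+\sum_j\gamma_jm_j^2$, with a source of size $O(\delta\Gamma)$. By periodicity, all these expectations are $O(\delta)$, uniformly in the mode and in time.

For $j\ne l$, the source in the equation for $\mathbb E[\cos\theta_j\cos\theta_l]$ contains only nonconstant modes. This correlation is therefore $O(\delta^2)$.

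The correlation $C_j=\mathbb E[\cos x\cos\theta_j]$ satisfies, for large $N$,

$$\begin{aligned}\dot C_j&=-(1+\gamma_j)C_j+\delta\gamma_jb_j\,\mathbb E[\cos^2x\sin^2\theta_j]+\delta\sum_lb_l\,\mathbb E[\sin^2x\cos\theta_l\cos\theta_j]\\&\ge-(2+N\zeta_j)C_j+\tfrac18\delta N\zeta_j^2-O(\delta^2).\end{aligned}$$

Over one period, $\int(2+N\zeta_j)\,dt\le3$ and $\int N\zeta_j^2\,dt=1$. Hence $C_j\ge c_1\delta$ at all times, with $c_1=e^{-3}/10$.

The collective variable $\psi=\delta\sum_j\cos\theta_j$ thus has $\langle\psi^2\rangle=O(1)$ and $\langle\psi\cos x\rangle\ge c_1$. By Eq. (5) with $v=\psi\sin x$, both $K$ and $J=K+O(\delta)$ are bounded below by a positive constant.

In a conservative cycle, $\overline{\dot\Sigma}=\langle\partial_tU\rangle$. The corrugation contributes nothing in the limit (Appendix B), so

$$\overline{\dot\Sigma}=-\delta\sum_j\int_0^1dt\,\dot\zeta_jC_j=O(N\delta^2)=O(1).$$

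Finally, $F^{\rm X}=-\delta\sin x\,(\sum_j\zeta_j\cos\theta_j+\lambda\delta\psi)$. Equation (3) gives

$$\bar\sigma^{\rm X}\le\delta^2[1+O(\delta)]-\lambda c_1\delta^2,$$

which is negative for $\lambda=2/c_1$ and large $N$. All these estimates persist for a sufficiently fine corrugation. This completes the proof of Theorem 3.

### E. An excess demon driven by traveling waves

This demon uses the stochastic Stokes drift [19] to read one coordinate at a time. First consider a single pair $(x,y)$, with period $2\pi$ in $x$, $y$ and $t$. Let $k=\delta^{-2}$ be an integer and put $\vartheta=ky-k^2t$. We take

$$U=-\delta\,a(t,x)\sin\vartheta+U_0(t,y)-\delta n^{-1/4}\zeta(t-1)\cos x\sin y,$$

$$a(t,x)=\tau_n^{-1/4}\zeta(t/\tau_n)(2+\cos x),\qquad\tau_n=\tau_1/n .$$

The universal constant $\tau_1\le1/2$ and the potential $U_0$ are chosen below, independently of $\delta$.

Apply $\mathcal A$ to $\varphi+[\delta^3a\,\Theta_1(\vartheta)+\delta^4a^2\Theta_2(\vartheta)]\partial_y\varphi$, where

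$$\Theta_1=\tfrac12(\cos\vartheta+\sin\vartheta),\qquad\Theta_2''-\Theta_2'=\tfrac14-\Theta_1'\cos\vartheta .$$

The second equation has a periodic solution because its right-hand side has zero mean. Since $\Theta_1''-\Theta_1'=-\cos\vartheta$, the result is $\mathcal A_0\varphi+O(\delta)$, with

$$\mathcal A_0=\partial_t+\partial_x^2+\partial_y^2+\big(\tfrac14a^2-\partial_yU_0\big)\partial_y .$$

In the same way, a test function of order $\delta^4$ shows that $\langle\partial_x^2a\,\sin\vartheta\rangle\to0$.

In the limiting model, $x$ is a stationary Brownian motion. Let $U_0=0$ during $[0,\tau_n]$, and let $\Xi$ be the displacement of $y$ in that interval. As $\tau_n\to0$, the variable $\Xi/\sqrt{\tau_n}$ converges in law, jointly with $x$, to $(2+\cos x)^2/4$ plus an independent centered Gaussian of variance two. Therefore

$$\mathbb E[\cos x(\tau_n)\,{\rm sgn}\sin\Xi]\to c_0=\int_0^{2\pi}\frac{dx}{2\pi}\cos x\;{\rm erf}\frac{(2+\cos x)^2}{8}>0 .$$

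Fix $\tau_1$ so that the left-hand side exceeds $c_0/2$ for all $n$.

The potential $U_0$ consists of two smooth kicks, each of duration $\iota$ and integrated amplitude $\Lambda$. The first has the shape $-\cos y$ and ends at $t=0$. The second has the shape $\cos2y$ and starts at $t=\tau_n$. By Gronwall's inequality, each kick converges as $\iota\to0$ to the gradient flow of its shape for time $\Lambda$.

Before the first kick, $y$ has diffused freely for more than a unit time, so its density is bounded independently of $\iota$ and $\Lambda$. As $\Lambda\to\infty$, the first kick thus resets $y$ to zero in probability. Because $\Xi$ has a density, the second kick then sends $\sin y$ to ${\rm sgn}\sin\Xi$. For suitable $\Lambda$ and $\iota$, we obtain $\mathbb E[\cos x\sin y]\ge c_0/4$ after the second kick. This correlation subsequently decays at rate two, so

$$\langle\zeta(t-1)\cos x\sin y\rangle\ge c_2$$

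in the limiting model, with a universal $c_2>0$. For small $\delta$, Eqs. (2), (3) and (5), with $v=\zeta(t-1)\sin x\sin y$, give $J\ge c_3$ and $-\bar\sigma^{\rm X}\ge c_3\delta n^{-1/4}$, where $c_3>0$ is universal.

Now take $n$ independent pairs and delay pair $j$ by $j\tau_n$. The rates add, and at most one wave is active at any time. For sufficiently small $\delta$, depending on $n$, and a universal $C$,

$$|F^{\rm X}|\le C\delta n^{1/4},\qquad|F|\le C\delta^{-1}n^{1/4},\qquad J\ge c_3n,\qquad-\bar\sigma^{\rm X}\ge c_3\delta n^{3/4}.$$

Shrinking all lengths by a factor $\ell$ and all times by $\ell^2$ multiplies forces by $\ell$ and rates by $\ell^2$. The choices $k=\lceil g/f\rceil$ and $\ell=g\delta/(Cn^{1/4})$ yield Eq. (21). This completes the proof of Theorem 4.

## V. Discussions

For reciprocal interactions, the distinction between excess and housekeeping demons determines what a machine can achieve. Theorem 1 restricts the local housekeeping power at every instant. A machine can exceed the efficiency $\tanh^4(\varepsilon/4)$ only through the local excess part, that is, by moving a marginal distribution. Similarly, an autonomous demon must pay for weak back-action with dissipation. An excess demon can avoid that dissipation, but it still needs large forces. As usual, we have not counted the cost of the external clock that drives a cycle. If the clock is included in Y and the whole system is stationary, the steady-state bounds apply again.

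Our results have several limitations. The range $\varepsilon$ is a maximum over configurations, so Eq. (13) is weak for strongly coupled systems. Its optimality is shown in a limit of small power, and we have not proved optimality under the extra condition $\dot E=0$. In Theorems 3 and 4, $f$ includes the own force of X. A bound involving only the interaction force, for an arbitrary internal potential of X, remains open. We do not expect the numerical constants in Eq. (20) to be optimal, and the matching examples require small $f/g$. Finally, all proofs use overdamped dynamics, and it would be interesting to know how inertia changes these limits.

## Appendix A: A dimension-free parabolic estimate

We prove the lemma by comparing $p$ with free diffusion over short time windows, in the spirit of the Bellman function method [20]. By rescaling space, time and $\chi$, we may assume that $g=1$ and $\|\nabla\chi\|_2+\|\mathcal A\chi\|_2=1$. Then

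$$\psi=-(\partial_t+\Delta)\chi=F\cdot\nabla\chi-\mathcal A\chi\qquad\text{satisfies}\qquad\|\psi\|_2\le1 .$$

Unlabeled integrals are over the torus.

*Comparison density.* For $t\in[t_0,t_0+1]$, let $q_t=e^{(t-t_0)\Delta}p_{t_0}$, $m=p/q$ and $\mu=\nabla\ln m$. The lift of $q_t$ to Euclidean space is $e^{-|z|^2/[4(t-t_0)]}$ times the Laplace transform of a positive measure, which is log-convex. This gives the matrix Harnack inequality [21]

$$\nabla^2\ln q_t\ge-\frac{\mathsf I}{2(t-t_0)} . \tag{A1}$$

Integration by parts yields

$$\frac d{dt}\int qm^2=2\int qm^2(F\cdot\mu-|\mu|^2)\le\frac12\int qm^2,$$

$$\frac d{dt}\int q\ln\frac qp=\int q\,(F\cdot\mu-|\mu|^2)\le\frac12-\frac12\int q|\mu|^2 .$$

Since $m=1$ at $t_0$ and relative entropy is nonnegative,

$$\int qm^2\le e^{1/2},\qquad\int_{t_0}^{t_0+1}dt\int q|\mu|^2\le1 . \tag{A2}$$

*Weights.* Define

$$M=\nabla\chi,\qquad N=1+m|M|^2,\qquad\theta=1-1/N,\qquad w=pN^{-1/4}\le p,$$

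and $L_w\chi=w^{-1}\nabla\cdot(w\nabla\chi)$. We have $|M|^2\nabla\ln N=\theta\,(|M|^2\mu+\nabla|M|^2)$, and therefore

$$|M||\nabla\ln N|\le|M||\mu|+2|\nabla M|,\qquad|M|\,\Big|\nabla\ln\frac wq\Big|\le|M||\mu|+\tfrac12|\nabla M| . \tag{A3}$$

Let $\mathcal M$ denote integration over the torus and the window, followed by averaging over $t_0$ in a period. With $\omega=\sin^2\pi(t-t_0)$, put $[v]^2=\mathcal M(\omega w|v|^2)$. Then $[M]\le1$, $[\psi]\le1$ and $\mathcal M(qN)\le2$. We will bound

$$a=[\nabla M],\qquad b=\big[\,|M|\,\mu\,\big],\qquad c=[L_w\chi].$$

*Energy inequality.* Regard $\mathcal B=\frac43qN^{3/4}$ as a function of $(p,q,M)$. Its arguments obey

$$\partial_tp=\Delta p-\nabla\cdot(pF),\qquad\partial_tq=\Delta q,\qquad\partial_tM=-\Delta M-\nabla\psi .$$

We differentiate $\int\mathcal B$ and integrate by parts. The Laplacian has opposite signs for $(p,q)$ and for $M$, so the mixed second derivatives of $\mathcal B$ between these two groups cancel. Four integrands remain.

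1. The negative Hessian in $(p,q)$ contributes $\frac14w\theta|M|^2|\mu|^2$. Because $w(1-\theta)|M|^2\le q$, this is at least $\frac14w|M|^2|\mu|^2-\frac14q|\mu|^2$.
2. The Hessian in $M$ contributes $2w|\nabla M|^2-w(m/N)\sum_j(M:\partial_jM)^2$, which is at least $w|\nabla M|^2$.
3. The force contributes $pF\cdot\nabla(N^{-1/4}|M|^2)=wF\cdot\{(1-\theta/4)\nabla|M|^2-(\theta/4)|M|^2\mu\}$. Its absolute value is at most $w|M|(2|\nabla M|+\frac14|M||\mu|)$.
4. The source contributes $2w\,\psi\cdot L_w\chi$.

Multiply by $\omega$ and apply $\mathcal M$. The time derivative gives $-\mathcal M(\dot\omega\mathcal B)\le8\pi/3$. Using Eq. (A2) and the Cauchy–Schwarz inequality, we obtain

$$a^2+\tfrac14b^2\le\tfrac{8\pi}3+\tfrac14+2a+\tfrac14b+2c . \tag{A4}$$

*Bochner identity.* For each component of $\chi$, the integrated Bochner identity [22] reads

$$\int w(L_w\chi_i)^2=\int w\big(|\nabla^2\chi_i|^2-\nabla\chi_i\cdot(\nabla^2\ln w)\nabla\chi_i\big).$$

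Write $\ln w=\ln q+\ell$. We treat $\ln q$ by Eq. (A1), using $\omega/[2(t-t_0)]\le\pi/2$. For $\ell$, integration by parts gives

$$-\int w\,\nabla\chi_i\cdot(\nabla^2\ell)\nabla\chi_i=\int w\,\nabla\ell\cdot\big\{(\nabla^2\chi_i)\nabla\chi_i+(L_w\chi_i)\nabla\chi_i\big\}.$$

Summing over $i$ and using Eq. (A3), we find

$$c^2\le a^2+\tfrac\pi2+(b+\tfrac12a)(a+c).$$

Either $a+c\le\sqrt{\pi/2}$, or we may subtract $a^2$ and divide by $a+c>\sqrt{\pi/2}$. In both cases,

$$c\le\tfrac32a+b+1.3 . \tag{A5}$$

*Conclusion.* Equations (A4) and (A5) give $(a-2.5)^2+\frac14(b-4.5)^2\le25$. Hence $a\le7.5$ and $b\le14.5$. Since $L\chi=L_w\chi+\frac14\nabla\ln N\cdot\nabla\chi$, Eq. (A3) gives

$$[L\chi]\le c+\tfrac14(b+2a)\le35 .$$

The cutoff $\omega$ has integral $1/2$. Two applications of the Cauchy–Schwarz inequality therefore yield

$$\tfrac12|\langle\Phi\cdot L\chi\rangle|\le[L\chi]\;\mathcal M\big(p|\Phi|^2N^{1/4}\big)^{1/2}\le35\,\|\Phi\|_4\;\mathcal M\big(pN^{1/2}\big)^{1/4}.$$

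Finally, $\mathcal M(pN^{1/2})^2\le\mathcal M(qm^2)\,\mathcal M(qN)\le2e^{1/2}$. Since $70\,(2e^{1/2})^{1/8}<90$, Eq. (22) follows. ∎

## Appendix B: Averaging and corrugation

We use the perturbed test function method [23]. Let $\mathcal A_0$ be a nondegenerate generator for the slow variables. Suppose that every smooth periodic function $\varphi$ of these variables has a smooth periodic modification $\varphi_\delta$ with $\mathcal A_\delta\varphi_\delta\to\mathcal A_0\varphi$ uniformly. Then

$$\langle\psi\rangle_\delta\to\langle\psi\rangle_0$$

for every smooth periodic function $\psi$ of the slow variables. To see this, solve $\mathcal A_0\varphi=\psi-\langle\psi\rangle_0$ and use $\langle\mathcal A_\delta\varphi_\delta\rangle_\delta=0$.

We apply this to the slowdown caused by a periodic potential [24]. Let the registers $y_j$ have a common period. Let the smooth amplitudes $B_j$ depend on time or on coordinates other than the registers. We add the potential $\sum_ju_j$, where

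$$u_j=B_j\cos\eta_j+\ln I_0(B_j),\qquad\eta_j=ky_j .$$

Here $I_0$ is the modified Bessel function, and $k\to\infty$ along values compatible with the period. The mean of $e^{-u_j}$ over $\eta_j$ is one. The mean of $e^{u_j}$ is $1/D_j$, where $D_j=I_0(B_j)^{-2}$.

Define periodic functions $c_j$ by $1+\partial_{\eta_j}c_j=D_je^{u_j}$. Apply the generator to

$$\varphi+k^{-1}\sum_jc_j\,\partial_{y_j}\varphi+k^{-2}\varphi_2 .$$

The terms of order $k$ cancel. The leading operator is $k^2\sum_je^{u_j}\partial_{\eta_j}e^{-u_j}\partial_{\eta_j}$, so $\varphi_2$ can be chosen to replace the terms of order one by their mean with weight $\prod_je^{-u_j}$.

The coefficient of $\partial_{y_j}^2\varphi$ is $1+2\partial_{\eta_j}c_j-c_j\partial_{\eta_j}u_j$, and that of $F_{y_j}\partial_{y_j}\varphi$ is $1+\partial_{\eta_j}c_j$. Both have weighted mean $D_j$. The mixed derivatives have coefficients of weighted mean zero. The slow derivatives of $u_j$ also have weighted mean zero, because $e^{-u_j}$ is normalized.

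In the limit, the corrugation thus multiplies $\partial_{y_j}^2+F_{y_j}\partial_{y_j}$ by $D_j$ and leaves the rest of the generator unchanged. Since $\partial_tu_j$ has weighted mean zero, a test function of order $k^{-2}$ also gives $\langle\partial_tu_j\rangle\to0$. The corrugation therefore requires no work in the limit.

## References

[1] A. E. Allahverdyan, D. Janzing, and G. Mahler, J. Stat. Mech. (2009) P09011.

[2] D. Hartich, A. C. Barato, and U. Seifert, J. Stat. Mech. (2014) P02016; J. M. Horowitz and M. Esposito, Phys. Rev. X **4**, 031015 (2014).

[3] M. P. Leighton and D. A. Sivak, *Flow of energy and information in molecular machines*, arXiv:2406.10355.

[4] Y. Maekawa, R. Nagayama, K. Yoshimura, and S. Ito, Phys. Rev. Research **8**, 023292 (2026).

[5] S. Ito, Y. Maekawa, R. Nagayama, A. Dechant, and K. Yoshimura, *Geometric decomposition of information flow for overdamped Langevin systems and optimal transport in subsystems*, arXiv:2512.22890.

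[6] K. Matsumoto, S.-i. Sasa, and A. Dechant, J. Stat. Mech. (2025) 093202.

[7] O. Raz, Y. Subaşı, and C. Jarzynski, Phys. Rev. X **6**, 021022 (2016); D. M. Busiello, C. Jarzynski, and O. Raz, arXiv:1807.04104.

[8] S. A. M. Loos and S. H. L. Klapp, *Irreversibility, heat and information flows induced by non-reciprocal interactions*, arXiv:2008.00894.

[9] H. Odajima and A. Dechant, *Measurement speed limit and Cramér–Rao bound for time-averaged estimators*, arXiv:2610.32252.

[10] O. Kedem and S. R. Caplan, Trans. Faraday Soc. **61**, 1897 (1965).

[11] H. Vroylandt, D. Lacoste, and G. Verley, *Degree of coupling and efficiency of energy converters far-from-equilibrium*, arXiv:1712.01806.

[12] P. Pietzonka, A. C. Barato, and U. Seifert, *Universal bound on the efficiency of molecular motors*, arXiv:1609.08046.

[13] E. Lathouwers, J. N. E. Lucero, and D. A. Sivak, J. Phys. Chem. Lett. **11**, 5273 (2020).

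[14] S. Rahav, J. Horowitz, and C. Jarzynski, Phys. Rev. Lett. **101**, 140602 (2008).

[15] J. A. Owen, T. R. Gingrich, and J. M. Horowitz, Phys. Rev. X **10**, 011066 (2020); K. Ptaszyński, T. Aslyamov, and M. Esposito, Phys. Rev. Lett. **133**, 227101 (2024).

[16] H. Sandberg, J.-C. Delvenne, and J. C. Doyle, IEEE Trans. Autom. Control **56**, 293 (2011).

[17] P. Strasberg, G. Schaller, T. Brandes, and M. Esposito, Phys. Rev. Lett. **110**, 040601 (2013).

[18] J. M. R. Parrondo, Phys. Rev. E **57**, 7297 (1998).

[19] K. M. Jansons and G. D. Lythe, Phys. Rev. Lett. **81**, 3136 (1998).

[20] V. Vasyunin and A. Volberg, *The Bellman Function Technique in Harmonic Analysis* (Cambridge University Press, 2020).

[21] R. S. Hamilton, Commun. Anal. Geom. **1**, 113 (1993).

[22] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014).

[23] G. C. Papanicolaou, D. Stroock, and S. R. S. Varadhan, *Martingale approach to some limit theorems*, in Papers from the Duke Turbulence Conference (1977); G. A. Pavliotis and A. M. Stuart, *Multiscale Methods* (Springer, 2008).

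[24] S. Lifson and J. L. Jackson, J. Chem. Phys. **36**, 2410 (1962).
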